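\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\ri}{\mathsf{ri}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\ipt}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Any Finite, Strictly Increasing Convergence Curve Is Possible for the Multiplicative Algorithm for A-Optimal Design}
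\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By results of Yu~\cite{Yu} and Zhao~\cite{Zhao}, the multiplicative algorithm (MA) with power $\lambda\in(0,1)$ strictly increases the A-criterion until it reaches an optimal design. We prove a converse. For each criterion $-\tr(M^{-p})$ with $p>0$ and each $\lambda\in(0,1]$, every finite, strictly increasing sequence of negative numbers is exactly the sequence of initial objective values of MA on some model with three parameters, from a suitable starting design. With four parameters, the optimal value can also be prescribed as any larger negative number. The numbers three and four are the smallest possible when $p\le1$ and $\lambda<1$. Six and twelve parameters, respectively, suffice for single-response linear regression from the uniform design, if design points may be repeated. The D-criterion behaves differently: we show that any three consecutive increments of its objective values satisfy a dimension-free inequality.
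\end{abstract}

\section{Introduction}\label{sec:intro}

In optimal experimental design, one distributes observations over a set of experimental conditions so as to estimate a parameter in $\bbR^d$ as accurately as possible (see Pukelsheim~\cite{Puk}). We consider $n$ design points with Fisher information matrices $A_1,\ldots,A_n$. These are nonzero, symmetric, positive semi-definite $d\times d$ matrices whose sum is positive definite. In single-response linear regression they have rank one. A design is a point of $\Delta_n:=\{w\ge0:\sum_{i=1}^n w_i=1\}$, and the problem is
\begin{equation}
f^*:=\sup\big\{f(w):=\phi(M(w))\;:\;w\in\Delta_n,\ M(w)\succ0\big\},\qquad M(w):=\textstyle\sum_{i=1}^n w_iA_i. \tag{OED}\label{eq:OED}
\end{equation}
The following optimality criteria $\phi$ will appear:
\begin{itemize}
\item the $p^{\rm th}$-mean criterion $\phi_p(M):=-\tr(M^{-p})$ with $p>0$, which is the A-criterion when $p=1$;
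\item the D-criterion $\phi_{\rm D}(M):=\ln\det M$;
\item the c-criterion $\phi_c(M):=-c^\top M^{-1}c$ with $c\neq0$, which serves only as a tool.
\end{itemize}
A standard method for~\eqref{eq:OED} is the \emph{multiplicative algorithm} (MA) of Silvey, Titterington and Torsney~\cite{STT}, shown in Algorithm~\ref{algo:MA}. By an \emph{instance} of dimension $d$ we mean matrices $A_1,\ldots,A_n$ as above, together with a starting design in $\ri\Delta_n:=\{w\in\Delta_n:w>0\}$. The gradients of $\phi_p$ and $\phi_{\rm D}$ are positive definite, so for these criteria all iterates stay in $\ri\Delta_n$.

\begin{algorithm}[t]
\caption{The multiplicative algorithm}\label{algo:MA}
\begin{algorithmic}
\State {\bf Input}: a power $\lambda\in(0,1]$ and a design $w^0\in\ri\Delta_n$.
\State {\bf For} $k=0,1,\ldots$, set
\[
w_i^{k+1}:=\frac{w_i^k\,\nabla_if(w^k)^\lambda}{\sum_{j=1}^n w_j^k\,\nabla_jf(w^k)^\lambda},\qquad i=1,\ldots,n.
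\]
\end{algorithmic}
\end{algorithm}

Much of the theory of MA concerns the \emph{convergence curve} $\{f(w^k)\}_{k\ge0}$. Its monotonicity was proved by Titterington~\cite{Titt} for the D-criterion with $\lambda=1$, and by Fellman~\cite{Fell} and Torsney~\cite{Tors} for the A-criterion with $\lambda=1/2$ and rank-one matrices. Yu~\cite{Yu} extended it to all $\lambda\in(0,1]$ and to a class of criteria containing $\phi_{\rm D}$ and $\phi_p$ with $p\le1$. Zhao~\cite{Zhao} gave a short proof based on the matrix Cauchy--Schwarz inequality and derived conditions for strict monotonicity. For the criteria just named and $\lambda\in(0,1)$, it follows from~\cite[Corollary~2]{Zhao} that whenever $w^N$ is not optimal,
\begin{equation}
f(w^0)<f(w^1)<\cdots<f(w^N)<f^*. \label{eq:chain}
\end{equation}
On a two-point A-optimal design problem, Zhao also obtained a stronger relation between these numbers, namely that each step multiplies the objective gap by at most $|1-2\lambda|$~\cite[Proposition~4]{Zhao}. Bounds of order $1/k$ are available for the D-criterion and related log-homogeneous problems (see Cohen et al.~\cite{CCLY}, Zhao~\cite{ZhaoGMG}, and Chu and Li~\cite{CL}). They involve further data, such as $\ln n$ or the Kullback--Leibler divergence between an optimal design and $w^0$.

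This raises the question of whether~\eqref{eq:chain} can be improved: do the objective values of MA obey any other general law? Such questions have been studied for other methods. Greenbaum, Pt\'ak and Strako\v{s}~\cite{GPS}, from whom we borrow the form of the question and our title, showed that any nonincreasing sequence of residual norms is possible for GMRES, on a matrix whose size grows with the length of the sequence. In the other direction, Barzilai, Shamir and Zamani~\cite{BSZ} showed that the convergence curve of gradient descent on an $L$-smooth convex function is convex when the step size is at most $1.75/L$. We know of no earlier characterization of the curves that MA can produce.

Our main result is that for $\phi_p$, nothing can be added to~\eqref{eq:chain} and $f^*<0$, even in fixed dimension. For any $p>0$ and $\lambda\in(0,1]$, we realize every finite, strictly increasing sequence of negative objective values in dimension three. In dimension four we also prescribe $f^*$ (Theorem~\ref{thm:main}). The instances have $N+2$ and $N+3$ design points, which is optimal up to a constant factor. They can be converted into single-response models of dimensions six and twelve that start from the uniform design, at the price of repeating design points (Corollary~\ref{cor:rankone}). The construction is driven by the ``coordinate dropping'' that Zhao~\cite[Section~3]{Zhao} identified as a difficulty for the c-criterion: we arrange for one design point after another to be dropped on schedule.

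We then establish two limits of this phenomenon. For $p\le1$ and $\lambda<1$, the dimensions three and four cannot be lowered, however many design points are used (Theorem~\ref{thm:sharp}). For $\phi_{\rm D}$, no dimension suffices, because a large increment of the objective value cannot occur between two very small ones (Theorem~\ref{thm:D}).

\section{Construction of Instances with Prescribed Objective Values}\label{sec:construct}

We begin with the c-criterion for $c:=(1,0,\ldots,0)^\top$. When $M(w)\succ0$, define
\begin{equation}
J(w):=\big(c^\top M(w)^{-1}c\big)^{-1}=\min\{y^\top M(w)y:\ y=(1,t),\ t\in\bbR^{d-1}\}. \label{eq:J}
\end{equation}
The minimizer $y$ is a positive multiple of $M(w)^{-1}c$. Hence the gradient of $\phi_c(M(w))$ with respect to $w$ is a positive multiple of $(y^\top A_iy)_{i=1}^n$.

The idea is as follows. One design point carries almost all the weight and contributes $\|t\|^2$ to the quadratic form in~\eqref{eq:J}. Each of the other points has a very large rank-one matrix and a tiny weight, and acts as a penalty that pulls $t$ towards a hyperplane. Its initial weight determines the iteration at which the penalty becomes effective. When penalty $k+1$ becomes effective, it moves the minimizer to a point lying exactly on hyperplane $k$. Design point $k$ then has zero gradient, and MA drops it. The minimizers trace a polygon made of nearly right triangles, similar to the spiral of Theodorus, whose radii are at our disposal.

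For $\theta\in(0,1)$, call $t_0,\ldots,t_{K+1}\in\bbR^{d-1}$ a \emph{$\theta$-spiral with levels} $b_0,\ldots,b_K>0$ if
\begin{equation}
\|t_k\|^2=\theta b_k\quad\mbox{and}\quad\ipt{t_k}{t_{k+1}}=b_k,\qquad 0\le k\le K. \label{eq:spiral}
\end{equation}
Call the spiral \emph{anchored} if, in addition, $\ipt{t_k}{t_{K+1}}=b_k$ for $0\le k\le K$. The next lemma supplies the spirals we need. Its proof consists of explicit formulas and is given in Appendix~\ref{app:spiral}.

\begin{lemma}\label{lem:spiral}
Let $\calZ$ be a compact set of vectors with positive, strictly increasing entries. The following hold for all $\theta<1$ sufficiently close to $1$.
\begin{enumerate}[label={\rm(\alph*)}]
\item If the elements of $\calZ$ are written $z=(b_0,\ldots,b_N)$, there is a $\theta$-spiral in $\bbR^2$, continuous in $z$, with levels $b_0,\ldots,b_N$.
\item If they are written $z=(b_0,\ldots,b_N,b_*)$, there is an anchored $\theta$-spiral in $\bbR^3$, continuous in $z$, with levels $b_0,\ldots,b_N,\theta^2b_*$ and with $\|t_{N+2}\|^2=b_*$.
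\end{enumerate}
\end{lemma}

The main step is to make MA follow a given spiral.

\begin{lemma}\label{lem:follow}
Fix $\lambda\in(0,1]$ and $\theta\in(0,1)$. Let $t_0,\ldots,t_{K+1}\in\bbR^{d-1}$ be a $\theta$-spiral with levels $b_0,\ldots,b_K$, depending continuously on a parameter $z$ in a compact set $\calZ$. For every sufficiently large integer $T$, there is an instance with matrices $B:=\Diag(0,1,\ldots,1)$ and $A_0,\ldots,A_K$ with the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item Each $A_l$ has rank one and is continuous in $z$. The design $w^0$ is rational and independent of $z$.
\item For $0\le k\le K$, the iterates of MA for $\phi_c$ satisfy $M(w^k)\succ0$ and
\[
\theta b_k-o(1)\le J(w^k)\le b_k+o(1)\qquad\mbox{as $T\to\infty$, uniformly in $z$.}
\]
\item If the spirals are anchored, then $J(w)\le\|t_{K+1}\|^2$ for every design $w$ with $M(w)\succ0$.
\end{enumerate}
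\end{lemma}

\begin{proof}
All estimates below are uniform in $z$. Put $y_k:=(1,t_k)$ and $\bar a_l:=(b_l,-t_l)$. By~\eqref{eq:spiral}, $\|t_k\|^2<b_k\le\|t_k\|\|t_{k+1}\|$, so the norms $\|t_k\|$ increase. Therefore
\begin{equation}
\bar a_l^\top y_k=b_l-\ipt{t_l}{t_k}\ge(1-\theta)b_l>0,\qquad 0\le k\le l\le K, \label{eq:positive}
\end{equation}
with equality in the first inequality when $k=l$. Choose positive integers $m_0,\ldots,m_K$ such that the numbers $\mu_l:=m_l/(1+\lambda l)$ satisfy $\lambda\mu_{l+1}\ge\mu_l$.

\smallskip\noindent\emph{Step 1: the matrices.} We define $A_l$, and numbers $u_l^0,\ldots,u_l^K$, successively for $l=K,K-1,\ldots,0$. Set
\begin{equation}
R_l:=B+\textstyle\sum_{j>l}u_j^lA_j,\qquad \hat b_l:=y_{l+1}^\top R_ly_l,\qquad a_l:=\hat b_lc-R_ly_l, \label{eq:def_a}
\end{equation}
and then
\begin{equation}
A_l:=L_la_la_l^\top,\qquad u_l^k:=T^{-m_l}\prod_{i=0}^{k-1}\bigg(\frac{L_l(a_l^\top y_i)^2}{\|t_i\|^2}\bigg)^{\lambda},\quad 0\le k\le K, \label{eq:def_u}
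\end{equation}
where $L_l>0$ is determined by
\begin{equation}
u_l^l\,L_l\,a_l^\top y_l=1,\qquad\mbox{that is,}\qquad L_l^{1+\lambda l}=\frac{T^{m_l}}{a_l^\top y_l}\prod_{i=0}^{l-1}\bigg(\frac{\|t_i\|^2}{(a_l^\top y_i)^2}\bigg)^{\lambda}. \label{eq:def_L}
\end{equation}
We claim that these quantities are well defined for large $T$, and that
\begin{equation}
a_l=\bar a_l+O(T^{-\mu_l}),\quad \hat b_l=b_l+O(T^{-\mu_l}),\quad L_l=\Theta(T^{\mu_l}),\quad u_l^kL_l=\Theta(T^{-\lambda(l-k)\mu_l})\ \ (k\le l). \label{eq:orders}
\end{equation}
Suppose this holds for all indices $j>l$. Since $\lambda\mu_j\ge\mu_l$ for such $j$, we get $R_l=B+O(T^{-\mu_l})$. The first two estimates follow, because $y_{l+1}^\top By_l=b_l$ and $b_lc-By_l=\bar a_l$. By~\eqref{eq:positive}, the numbers $a_l^\top y_i$ with $i\le l$ are then positive and $\Theta(1)$. Thus~\eqref{eq:def_L} defines $L_l=\Theta(T^{\mu_l})$, and~\eqref{eq:def_u} gives $u_l^kL_l=\Theta(T^{-m_l}L_l^{1+\lambda k})$ for $k\le l$, which is the last estimate. This proves the claim. All quantities are continuous in $z$.

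\smallskip\noindent\emph{Step 2: the iterates.} Define
\[
w^k:=(1,u_0^k,\ldots,u_K^k)/S_k,\qquad S_k:=1+\textstyle\sum_{l=0}^Ku_l^k,
\]
where the first coordinate is the weight of $B$. Since $u_l^0=T^{-m_l}$, property (i) holds. We show that the $w^k$ are the iterates of MA.

By~\eqref{eq:def_a}, $a_l^\top y_{l+1}=0$. Hence $A_ly_{l+1}=0$, and $u_l^k=0$ for $k\ge l+2$. In particular, $u_l^kA_ly_k=0$ whenever $l<k$. Using~\eqref{eq:def_L} and~\eqref{eq:def_a}, we obtain
\[
S_kM(w^k)y_k=R_ky_k+u_k^kL_k(a_k^\top y_k)a_k=R_ky_k+a_k=\hat b_kc.
\]
Moreover, $S_kM(w^k)\succeq B+u_k^kA_k\succ0$, since $c$ spans the kernel of $B$ and $a_k^\top c=b_k+o(1)>0$. So $y_k$ is the minimizer in~\eqref{eq:J} at $w^k$, and $J(w^k)=\hat b_k/S_k$. A step of MA from $w^k$ multiplies the ratio of the weight of $A_l$ to that of $B$ by $(y_k^\top A_ly_k/y_k^\top By_k)^\lambda$. By~\eqref{eq:def_u}, it produces $w^{k+1}$ for $k<K$.

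\smallskip\noindent\emph{Step 3: the values.} By~\eqref{eq:orders}, $u_l^k=o(1)$ for $l\ge k$. The only other term of $\sum_lu_l^k$ that can be nonzero is, for $k\ge1$,
\[
u_{k-1}^k=L_{k-1}^{\lambda-1}\,(a_{k-1}^\top y_{k-1})^{2\lambda-1}\,\|t_{k-1}\|^{-2\lambda}.
\]
This tends to $0$ if $\lambda<1$, and to $(1-\theta)/\theta$ if $\lambda=1$. Hence $1\le S_k\le1/\theta+o(1)$, which proves (ii).

For an anchored spiral, $\bar a_l^\top y_{K+1}=0$ for all $l$. Then~\eqref{eq:orders} gives $y_{K+1}^\top A_ly_{K+1}=O(T^{-\mu_l})$, while $y_{K+1}^\top By_{K+1}=\|t_{K+1}\|^2$. Taking $y=y_{K+1}$ in~\eqref{eq:J} proves (iii) for large $T$.
\end{proof}

It remains to pass from $\phi_c$ to $\phi_p$ and to remove the error terms.

\begin{theorem}[Prescribed objective values]\label{thm:main}
Let $\phi=\phi_p$ with $p>0$, let $\lambda\in(0,1]$, and let $f_0<f_1<\cdots<f_N<0$.
\begin{enumerate}[label={\rm(\alph*)}]
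\item For every $d\ge3$, there is an instance of dimension $d$ with $n=N+2$ on which MA satisfies $f(w^k)=f_k$ for $0\le k\le N$.
\item For every $d\ge4$ and every $f_*\in(f_N,0)$, there is an instance of dimension $d$ with $n=N+3$ on which $f(w^k)=f_k$ for $0\le k\le N$ and $f^*=f_*$.
\end{enumerate}
In both cases $w^0$ is rational, one matrix has rank $d-1$, and all the others have rank one.
\end{theorem}

\begin{proof}
Let $z^\circ$ be the vector with entries $(-f_0)^{-1/p},\ldots,(-f_N)^{-1/p}$, followed in case (b) by $(-f_*)^{-1/p}$. Choose $\delta>0$ such that all vectors in the cube $\calZ:=\{z:\|z-z^\circ\|_\infty\le\delta\}$ have positive, strictly increasing entries. Write these entries as in Lemma~\ref{lem:spiral}.

Fix $\theta$ so close to $1$ that Lemma~\ref{lem:spiral} applies and $(1-\theta^3)\|z\|_\infty\le\delta/3$ on $\calZ$. Embed the resulting spirals in $\bbR^{d-1}$, and apply Lemma~\ref{lem:follow} with $K=N$ in case (a) and $K=N+1$ in case (b). Fix $T$ so large that the error terms in Lemma~\ref{lem:follow}(ii) are at most $\delta/3$. Relabel the matrices of this instance as $A_1,\ldots,A_n$. The symbols $M(w)$ and $J(w)$ continue to refer to these matrices.

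For $\eps\in[0,1]$ and $M:=M(w)\succ0$, define $D_\eps:=\Diag(1,\eps,\ldots,\eps)$ and
\[
Q_\eps:=M^{-1/2}D_\eps^2M^{-1/2},\qquad J_\eps(w):=(\tr Q_\eps^p)^{-1/p},\qquad g_i:=\tr\big(Q_\eps^pM^{-1/2}A_iM^{-1/2}\big).
\]
Consider the iteration that replaces $w_i$ by $w_ig_i^\lambda/\sum_jw_jg_j^\lambda$. Since $\sum_jw_jg_j=\tr Q_\eps^p>0$, this map is continuous in $(\eps,z,w)$ wherever $M(w)\succ0$. It has two interpretations.
\begin{itemize}
\item For $\eps=0$, the matrix $Q_0=M^{-1/2}cc^\top M^{-1/2}$ has rank one. Hence $J_0=J$ and $g_i=J(w)^{1-p}c^\top M^{-1}A_iM^{-1}c$. The iteration is MA for $\phi_c$.
\item For $\eps>0$, consider the rescaled matrices $D_\eps^{-1}A_iD_\eps^{-1}$. Their inverse moment matrix is $FF^\top$ with $F:=D_\eps M^{-1/2}$. We have $F^\top F=Q_\eps$ and $(FF^\top)^{p+1}=FQ_\eps^pF^\top$. So, for the criterion $\phi_p$, the rescaled instance has $f(w)=-J_\eps(w)^{-p}$ and $\nabla_if(w)=pg_i$. The iteration is MA for $\phi_p$ on this instance.
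\end{itemize}
In both situations, the iterates $w^0,\ldots,w^K$ have positive definite moment matrices. Thus $J_\eps(w^k)$ is continuous, and hence uniformly continuous, in $(\eps,z)\in[0,1]\times\calZ$. Fix $\eps>0$ such that it differs from its value at $\eps=0$ by at most $\delta/3$, for all $z$ and all $k\le K$. Then
\begin{equation}
|J_\eps(w^k)-b_k|\le\delta,\qquad 0\le k\le N. \label{eq:close1}
\end{equation}
Since $Q_\eps\succeq Q_0$, we have $J_\eps\le J$. In case (b), parts (ii) and (iii) of Lemma~\ref{lem:follow} therefore also give
\begin{equation}
b_*-\delta\le\theta^3b_*-2\delta/3\le J_\eps(w^{N+1})\le\sup\nolimits_wJ_\eps(w)\le b_*. \label{eq:close2}
\end{equation}
The supremum is attained and is continuous in $z$. Indeed, $(\tr X^{-p})^{-1/p}$ is at most the least eigenvalue of $X$, so it extends continuously by zero to singular $X\succeq0$, and $\Delta_n$ is compact.

Let $\Psi(z)$ be the vector with entries $J_\eps(w^0),\ldots,J_\eps(w^N)$, followed in case (b) by $\sup_wJ_\eps(w)$. By~\eqref{eq:close1} and~\eqref{eq:close2}, the continuous map $z\mapsto z^\circ+z-\Psi(z)$ sends $\calZ$ into itself. Brouwer's fixed point theorem gives $z\in\calZ$ with $\Psi(z)=z^\circ$. The rescaled instance for this $z$ has the required properties.
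\end{proof}

\begin{remark}\label{rmk:n}
In fixed dimension, the number of design points has the optimal order. The vector $(f(w^0),\ldots,f(w^N))$ is a smooth function of the $nd(d+1)/2+n-1$ real parameters of an instance, in a neighborhood of every instance. If there are fewer than $N+1$ parameters, the attainable vectors form a null set. For $d=3$, almost every sequence thus requires $n\ge(N+2)/7$.
\end{remark}

\begin{remark}
In Lemma~\ref{lem:follow}, the weight of $A_l$ is zero from iteration $l+2$ on. Accidental zero weights are a known cause of failure in the closely related Lawson algorithm~\cite{RU} and in iteratively reweighted least squares~\cite[Appendix~A]{SV}. Here they remove penalties that are no longer wanted, which is what keeps the dimension fixed. In the instances of Theorem~\ref{thm:main}, these weights are small but positive.
\end{remark}

\subsection{Single-response models and the uniform starting design}

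Neither the matrix of higher rank nor the nonuniform start is essential.

\begin{corollary}\label{cor:rankone}
Under the assumptions of Theorem~\ref{thm:main}, the values in part {\rm(a)} can be realized in dimension $6$, and those in part {\rm(b)} in dimension $12$, by an instance in which all matrices have rank one and $w^0$ is uniform. Design points may be repeated, and their number depends on the prescribed values.
\end{corollary}

\begin{proof}
Let $d=3$ in case (a) and $d=4$ in case (b), and let $s:=d-1$. Apply Theorem~\ref{thm:main} to the prescribed values divided by $s$, and write $A_i=F_iF_i^\top$ with $F_i\in\bbR^{d\times s}$. Let $\calO$ be the set of signed $s\times s$ permutation matrices. For $O\in\calO$, let $x_{i,O}\in\bbR^{ds}$ be obtained by stacking the columns of $\sqrt s\,F_iO$. If $o_j$ denotes the $j$-th column of $O$, the average of $o_jo_l^\top$ over $\calO$ is $I_s/s$ for $j=l$ and zero otherwise. Hence, for every symmetric $G$,
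\[
\frac1{|\calO|}\sum_{O\in\calO}x_{i,O}x_{i,O}^\top=I_s\otimes A_i,\qquad x_{i,O}^\top(I_s\otimes G)\,x_{i,O}=s\tr(GA_i).
\]
Let $\tilde f$ be the objective function for the matrices $x_{i,O}x_{i,O}^\top$, and lift a design $w$ to $\tilde w_{i,O}:=w_i/|\calO|$. The two identities give $\tilde f(\tilde w)=sf(w)$ and $\nabla_{i,O}\tilde f(\tilde w)=s\nabla_if(w)$. So lifting commutes with MA. It also preserves the condition
\begin{equation}
\textstyle\max_i\nabla_if(w)\le\ipt{\nabla f(w)}{w}, \label{eq:opt}
\end{equation}
which characterizes optimal designs because $\phi_p$ is concave. Thus the lifted instance has the prescribed values.

Finally, write the rational starting weights of the lifted instance as $n_j/n'$ with a common denominator, and list its $j$-th design point $n_j$ times. Copies of a point have the same gradient. Starting MA from the uniform design on this list therefore leaves the objective values unchanged, and the optimal value is also the same.
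\end{proof}

The dependence of $n$ on the values is unavoidable. For uniform $w^0$ we have $M(w^0)\succeq M(w^N)/n$, which forces $n\ge(f_0/f_N)^{1/p}$.

\section{Sharpness of the Dimensions}\label{sec:sharp}

We now show that a staircase-shaped convergence curve forces a spiral to be present in the instance, and that there is no room for it in lower dimensions. We use the following form of Young's inequality. The lower bound is due to Kittaneh and Manasrah~\cite{KM}, and Appendix~\ref{app:young} has a short proof of both bounds.

\begin{lemma}\label{lem:young}
For $r>0$ and $\lambda\in(0,1]$,
\[
\min\{\lambda,1-\lambda\}(\sqrt r-1)^2\le1-\lambda+\lambda r-r^\lambda\le(\sqrt r-1)^2.
\]
\end{lemma}

\begin{theorem}[Lower bounds on the dimension]\label{thm:sharp}
Let $\phi=\phi_p$ with $p\in(0,1]$, and let $\lambda\in(0,1)$. For all sufficiently small $\eps>0$, the values
\begin{equation}
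f(w^{2j})=j-8,\qquad f(w^{2j+1})=j-8+\eps,\qquad 0\le j\le6, \label{eq:stairs}
\end{equation}
occur on no instance with $d\le2$, and on no instance with $d=3$ and $f^*=-1$.
\end{theorem}

\begin{proof}
Suppose there is a sequence of such instances with $\eps\to0$. We may assume that $d$ is fixed, but $n$ may vary. Limits are taken along this sequence, $k$ ranges over $\{0,\ldots,13\}$, and $C$ denotes constants depending only on $p$. Put
\[
\Sigma_k:=M(w^k)^{-1},\qquad v_k:=\tr\Sigma_k^p\in[1,8],\qquad r_i^k:=\tr(\Sigma_k^{p+1}A_i)/v_k,\qquad \gamma_k:=\textstyle\sum_iw_i^k(r_i^k)^\lambda.
\]
Then $\sum_iw_i^kr_i^k=1$ and $w_i^{k+1}=w_i^k(r_i^k)^\lambda/\gamma_k$.

\smallskip\noindent\emph{Step 1: the weights barely move.} Define $\alpha^k,\beta^k,\xi^k\in\bbR^n$ by
\[
\alpha_i^k:=\sqrt{w_i^k},\qquad\beta_i^k:=\sqrt{w_i^kr_i^k},\qquad\xi_i^k:=\sqrt{\gamma_kw_i^k(r_i^k)^{1-\lambda}}.
\]
The first two are unit vectors, and $\|\xi^k\|^2\le\gamma_k\le1$ by Jensen's inequality. Also,
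\begin{equation}
\xi_i^k\beta_i^{k+1}=w_i^k\sqrt{r_i^kr_i^{k+1}}. \label{eq:xibeta}
\end{equation}
Since $|x^\sigma-1|\le|x-1|$ for $x>0$ and $\sigma\in[0,1]$, both $\sqrt{\gamma_k}\,\alpha^{k+1}$ and $\xi^k/\sqrt{\gamma_k}$ lie within distance $\|\beta^k-\alpha^k\|$ of $\alpha^k$. Therefore
\begin{equation}
\|\beta^k-\alpha^k\|\to0\quad\Longrightarrow\quad\gamma_k\to1,\quad\|\alpha^{k+1}-\alpha^k\|\to0,\quad\|\xi^k-\alpha^k\|\to0. \label{eq:implication}
\end{equation}

Let $k$ be even and $\nu:=(1+p)/(2p)\ge1$. By~\eqref{eq:xibeta} and the Cauchy--Schwarz inequality for the Frobenius inner product,
\begin{align*}
\sqrt{v_kv_{k+1}}\,\ipt{\xi^k}{\beta^{k+1}}&\ge\textstyle\sum_iw_i^k\tr\big(\Sigma_{k+1}^{(1+p)/2}A_i\Sigma_k^{(1+p)/2}\big)\\
&=\tr\big(\Sigma_{k+1}^{(1+p)/2}\Sigma_k^{(p-1)/2}\big)\ \ge\ \nu v_{k+1}-(\nu-1)v_k.
\end{align*}
For the last step, expand the trace in orthonormal eigenbases of the two matrices, and apply Bernoulli's inequality $y^p(x^p/y^p)^\nu\ge\nu x^p-(\nu-1)y^p$ to each pair of eigenvalues.

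As $v_k-v_{k+1}=\eps$, we get $\ipt{\xi^k}{\beta^{k+1}}\to1$. This implies $\gamma_k\to1$ and $\|\beta^{k+1}-\xi^k\|\to0$. Lemma~\ref{lem:young} gives
\[
\min\{\lambda,1-\lambda\}\,\|\beta^k-\alpha^k\|^2\le1-\gamma_k\to0.
\]
By~\eqref{eq:implication}, it follows that $\|\beta^{k+1}-\alpha^{k+1}\|\to0$ as well. So the hypothesis of~\eqref{eq:implication} holds for every $k$, even or odd, and all the vectors $\alpha^k,\beta^k,\xi^k$ are within $o(1)$ of $\alpha^0$.

\smallskip\noindent\emph{Step 2: one matrix represents almost all the weight.} Let $h:=\max_k\|\beta^k-\alpha^k\|\to0$, and define
\[
\calB:=\big\{i:\big(\sqrt{r_i^k}-1\big)^2\le h\mbox{ for all }k\big\},\qquad B:=\textstyle\sum_{i\in\calB}w_i^0A_i.
\]
By Markov's inequality, the indices violating the condition for a given $k$ have $w^k$-mass at most $h$. By Step~1, the restrictions of all the vectors $\alpha^k,\beta^k,\xi^k$ to the complement of $\calB$ thus have norm $o(1)$. On $\calB$, the update formula gives $w_i^0/w_i^k\to1$ uniformly in $i$. Hence
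\[
M(w^k)-B=\textstyle\sum_i\eta_i^kw_i^kA_i,
\]
where $\eta_i^k=1$ outside $\calB$ and $\eta_i^k\to0$ uniformly on $\calB$. In particular, the vectors $(\eta_i^k\beta_i^k)_i$ and $(\eta_i^k\xi_i^k)_i$ have norm $o(1)$.

Since $p\le1$ and $\Sigma_k$ is bounded, $\Sigma_k^2\preceq C\Sigma_k^{p+1}$, and so $\|A_i^{1/2}\Sigma_k\|\le C\sqrt{r_i^k}$. For $l\in\{k,k+1\}$ with $l\le13$, we obtain
\[
\big\|\Sigma_l\,(M(w^k)-B)\,\Sigma_k\big\|\le C\textstyle\sum_i|\eta_i^k|\,w_i^k\sqrt{r_i^kr_i^l}\to0,
\]
using the Cauchy--Schwarz inequality, and~\eqref{eq:xibeta} when $l=k+1$. With $Z_k:=B^{1/2}\Sigma_k$, this says
\begin{equation}
Z_k^\top Z_k=\Sigma_k+o(1),\qquad Z_{k+1}^\top Z_k=\Sigma_{k+1}+o(1). \label{eq:gram}
\end{equation}

In the case $d=3$ and $f^*=-1$, there is one more relation. Let $\Sigma_*$ be the inverse moment matrix of an optimal design. Then $\tr\Sigma_*^p=1$, and~\eqref{eq:opt} gives $\tr(\Sigma_*^{p+1}A_i)\le1$ for all $i$. The largest eigenvalue of $\Sigma_*$ is at least $3^{-1/p}$, so a corresponding unit eigenvector $e$ satisfies $e^\top A_ie\le C$ for all $i$. Hence $g:=B^{1/2}e$ is bounded, and $\|\Sigma_k(M(w^k)-B)e\|\le C\sum_i|\eta_i^k|\beta_i^k\alpha_i^k\to0$. That is,
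\begin{equation}
Z_k^\top g=e+o(1). \label{eq:anchor}
\end{equation}

\smallskip\noindent\emph{Step 3: passing to the limit.} Take a subsequence along which $\Sigma_k$ and $Z_k$ converge, as do $e$ and $g$ when $d=3$. We may also assume that the orthogonal projectors onto the $d$-dimensional subspaces $\{(x,B^{1/2}x):x\in\bbR^d\}$ of $\bbR^{2d}$ converge to the projector onto a $d$-dimensional subspace $\calG$. From now on, $\Sigma_k,Z_k,e,g$ denote the limits. Then~\eqref{eq:gram} and~\eqref{eq:anchor} hold without error terms, $(\Sigma_kx,Z_kx)\in\calG$ for all $x$, and $(e,g)\in\calG$.

By~\eqref{eq:stairs}, each $\Sigma_k$ is nonzero, and $\Sigma_k\ne\Sigma_{k+1}$ for $k=1,3,\ldots,11$. Call these six steps \emph{jumps}. By~\eqref{eq:gram},
\[
\Sigma_k-\Sigma_{k+1}=(Z_k-Z_{k+1})^\top(Z_k-Z_{k+1})\succeq0,
\]
so the ranges of the $\Sigma_k$ are nested. The indices therefore split into consecutive blocks on which the range is constant, with at most one block for each rank $s\in\{1,\ldots,d\}$. At most $d-1$ jumps join different blocks. We show next that a block of rank $s$ contains at most $d-s$ jumps. The total is then at most $(d-1)+d(d-1)/2\le5$, a contradiction.

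\smallskip\noindent\emph{Step 4: counting the jumps in a block.} Consider a block with common range $\calR$ of dimension $s$. At each jump in the block, the quadratic form $x^\top(\Sigma_k^\dagger-\Sigma_{k+1}^\dagger)x$ is not identically zero on $\calR$, where $\dagger$ denotes the pseudo-inverse. Choose $x\in\calR$ at which none of these forms vanishes, and put $y_k:=Z_k\Sigma_k^\dagger x$. By~\eqref{eq:gram}, for indices in the block,
\[
\|y_k\|^2=x^\top\Sigma_k^\dagger x,\qquad\ipt{y_{k+1}}{y_k}=\|y_k\|^2.
\]
In particular, $y_{k+1}\ne y_k$ at each jump. All the $y_k$ lie in the affine space $\calH:=\{y:(x,y)\in\calG\}$. The projection of $\calG$ onto its first $d$ coordinates contains $\calR$, so $\dim\calH\le d-s$.

Let $\bar y$ be the point of least norm in $\calH$, and put $t_k:=y_k-\bar y$. These vectors lie in a linear space of dimension at most $d-s$, and
\begin{equation}
\ipt{t_{k+1}-t_k}{t_k}=0. \label{eq:right}
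\end{equation}
Thus $\|t_k\|$ is nondecreasing, and it increases strictly at each jump. At most one jump can start from $t_k=0$. If $d-s=0$, there is no jump. If $d-s=1$, then~\eqref{eq:right} forces every jump to start from $t_k=0$, so there is at most one.

The remaining case is $d=3$ and $s=1$. Here $e=Z_k^\top g$ lies in the range of $Z_k^\top Z_k$, which is the line $\calR$, so we may take $x=e$. Then $g\in\calH$, and $\ipt{g}{y_k}=\|y_k\|^2$ by~\eqref{eq:anchor}. So $t_*:=g-\bar y$ satisfies $\ipt{t_*-t_k}{t_k}=0$ throughout the block. Consider a jump with $t_k\ne0$. The vectors $t_{k+1}-t_k\ne0$ and $t_*-t_{k+1}$ are both orthogonal to $t_k$, in a space of dimension at most two. Hence $t_*-t_{k+1}=\sigma(t_{k+1}-t_k)$ for some scalar $\sigma$. Taking the inner product with $t_{k+1}$ gives $0=\sigma\|t_{k+1}-t_k\|^2$, so $t_{k+1}=t_*$. Since the norm increases at each jump, at most one jump can end at $t_*$. The block therefore contains at most two jumps.
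\end{proof}

\section{A Three-Term Inequality for the D-Criterion}\label{sec:D}

For the D-criterion, \eqref{eq:chain} can be improved in every dimension. Write $\delta_k:=f(w^{k+1})-f(w^k)$.

\begin{theorem}[No isolated jumps]\label{thm:D}
Let $\phi=\phi_{\rm D}$ and $\lambda\in(0,1]$. On every instance, MA satisfies
\begin{equation}
1-e^{-\delta_k}\le(18\,\delta_{k-1}+2\,\delta_{k+1})/\lambda,\qquad k\ge1. \label{eq:three}
\end{equation}
\end{theorem}

\begin{proof}
Put $q_i^k:=d\,w_i^k$ and $\tau_i^k:=w_i^k\nabla_if(w^k)$. Both vectors are positive and have sum $d$. Define
\[
H_k:=\textstyle\sum_i\big(\sqrt{\tau_i^k}-\sqrt{q_i^k}\big)^2=2d-2\sum_i\sqrt{q_i^k\tau_i^k}.
\]
The theorem follows from the next two inequalities, which we prove for all $k\ge0$:
\begin{align}
\lambda\max\{H_k,H_{k+1}\}&\le\delta_k, \label{eq:D_lower}\\
1-e^{-\delta_k}&\le18H_k+2H_{k+1}. \label{eq:D_upper}
\end{align}
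Fix $k$ and omit the superscript $k$. Let $M:=M(w)$ and
\[
r_i:=\tau_i/q_i,\qquad\gamma:=\textstyle\sum_iw_ir_i^\lambda\le1,\qquad\rho_i:=r_i^\lambda/\gamma,\qquad U_i:=w_iM^{-1/2}A_iM^{-1/2}.
\]
Then $\sum_iU_i=I$ and $\tr U_i=\tau_i$. With $X:=\sum_i\rho_iU_i$, we have
\[
\delta_k=\ln\det X,\qquad q_i^{k+1}=\rho_iq_i,\qquad\tau_i^{k+1}=\rho_i\tr(X^{-1}U_i).
\]

\noindent\emph{Proof of~\eqref{eq:D_lower}.} For positive numbers $\sigma_i$, we have the Ball--Barthe inequality (cf.~\cite{Barthe})
\begin{equation}
\textstyle\ln\det\big(\sum_i\sigma_iU_i\big)\ge\sum_i\tau_i\ln\sigma_i. \label{eq:BB}
\end{equation}
To verify it, sum Jensen's inequality $\ln(\sum_i\sigma_i\,x^\top U_ix)\ge\sum_i(x^\top U_ix)\ln\sigma_i$ over the vectors $x$ of an orthonormal eigenbasis of $\sum_i\sigma_iU_i$. Let $\kappa:=\sum_i\tau_i\ln\rho_i$ and $E:=\sum_i\tau_i\ln r_i$. From~\eqref{eq:BB}, $\gamma\le1$ and $\ln r\ge2(1-r^{-1/2})$, we get
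\begin{equation}
\delta_k\ge\kappa\ge\lambda E\ge\lambda H_k\ge0. \label{eq:kappa}
\end{equation}
Next, let $Y:=\sum_i\rho_ir_i^{-1/2}U_i$. The Cauchy--Schwarz inequality gives $\tr(X^{-1/2}U_i)^2\le\tau_i\tr(X^{-1}U_i)$. Hence
\[
\textstyle\sum_i\sqrt{q_i^{k+1}\tau_i^{k+1}}\ge\tr(X^{-1/2}Y)\ge d+\ln\det(X^{-1/2}Y)\ge d-\delta_k/2+\kappa-E/2.
\]
The second step applies $x\ge1+\ln x$ to the positive eigenvalues of $X^{-1/2}Y$, and the third uses~\eqref{eq:BB}. By~\eqref{eq:kappa},
\[
H_{k+1}\le\delta_k+E-2\kappa\le\delta_k+(1/\lambda-1)\kappa\le\delta_k/\lambda.
\]

\noindent\emph{Proof of~\eqref{eq:D_upper}.} Let $\sigma_i:=\min\{r_i,4\}^\lambda$ and $S:=\sum_i\sigma_iU_i$, so that $0\prec S\preceq\gamma X$. We bound the three positive factors in
\begin{equation}
e^{-\delta_k}=\gamma^d\cdot(\det S)^{-1}\cdot\det\big((\gamma X)^{-1}S\big). \label{eq:factors}
\end{equation}
For the first, Lemma~\ref{lem:young} gives
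\[
\gamma^d\ge1-d(1-\gamma)=1-\textstyle\sum_iq_i(1-\lambda+\lambda r_i-r_i^\lambda)\ge1-H_k.
\]
For the second, $(\det S)^{-1}\ge e^{-\tr(S-I)}\ge1-\tr(S-I)$. Since $\sum_iq_i(\sigma_i-1)\le d(\gamma-1)\le0$,
\[
\tr(S-I)\le\textstyle\sum_iq_i(r_i-1)(\sigma_i-1)\le\sum_iq_i(r_i-1)(\min\{r_i,4\}-1)\le9H_k.
\]
The last step uses $(\sqrt r+1)^2\le9$ for $r\le4$, and $\sqrt r+1\le3(\sqrt r-1)$ for $r\ge4$.

For the third factor, let $\calJ:=\{i:r_i>4\}$. The eigenvalues of $(\gamma X)^{-1}S$ lie in $(0,1]$, so
\[
1-\det\big((\gamma X)^{-1}S\big)\le\tr\big((\gamma X)^{-1}(\gamma X-S)\big)\le\sum_{i\in\calJ}\tau_i^{k+1}\le2\sum_{i\in\calJ}q_i^{k+1}+2H_{k+1}.
\]
The ratio $\tau_i/q_i^{k+1}=\gamma r_i^{1-\lambda}$ is nondecreasing in $r_i$. It is therefore at least $1$ throughout $\calJ$, or at most $1$ throughout the complement of $\calJ$. As $\tau$ and $q^{k+1}$ have the same sum, both cases give $\sum_{i\in\calJ}q_i^{k+1}\le\sum_{i\in\calJ}\tau_i$. The latter sum is at most $4H_k$, because $r\le4(\sqrt r-1)^2$ for $r\ge4$.

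The positive factors in~\eqref{eq:factors} are thus at least $1-H_k$, $1-9H_k$ and $1-8H_k-2H_{k+1}$, respectively. Their product is at least $1-18H_k-2H_{k+1}$.
\end{proof}

\subsection{Illustrating Examples}

The first example displays the kind of step that Theorem~\ref{thm:D} excludes. The second shows that the left side of~\eqref{eq:three} cannot be replaced by $\delta_k$, whatever the constants on the right.

\begin{example}
Take the A-criterion with $\lambda=1/2$, $A_1=I_2$, $A_2=\Diag(0,T^4)$ and $w^0\propto(1,T^{-7})$. Writing $w^k\propto(1,T^{-4}s_k)$, we find
\[
f(w^k)=-(1+T^{-4}s_k)\Big(1+\frac1{1+s_k}\Big),\qquad s_{k+1}=\frac{T^2s_k}{\sqrt{1+(1+s_k)^2}}.
\]
As $T\to\infty$, the numbers $s_0,s_1,s_2,s_3$ have orders $T^{-3},T^{-1},T,T^2$. The first four objective values tend to $-2,-2,-1,-1$. So $\delta_0$ and $\delta_2$ tend to $0$, while $\delta_1\to1$.
\end{example}

\begin{example}
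Take the D-criterion with $\lambda=1$, $d=1$, $A_1=1$, $A_2=T$ and $w^0\propto(1,T^{-2})$. Then $M(w^k)=(1+T^{k-1})/(1+T^{k-2})$. As $T\to\infty$, both $\delta_0$ and $\delta_2$ tend to $\ln2$, while $\delta_1\to\infty$.
\end{example}

\section{Discussions and Open Problems}

For $\phi_p$ with $p\le1$, $\lambda\in(0,1)$ and $d\ge4$, Theorem~\ref{thm:main} and~\cite[Corollary~2]{Zhao} together describe all finite runs of MA that have not reached the optimum. A vector is equal to $(f(w^0),\ldots,f(w^N),f^*)$ for such a run if and only if its entries are negative and strictly increasing. In particular, no strictly increasing record of objective values, however regular it looks, certifies by itself any positive lower bound on the efficiency $(f^*/f(w^N))^{1/p}$. A certificate needs other information, such as the gradient in~\eqref{eq:opt}.

Our results concern finite initial segments of the convergence curve. The instances use matrices of very different sizes and very small starting weights (or, in Corollary~\ref{cor:rankone}, very many design points). They do not exclude bounds that depend on these quantities. We leave three questions open.
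\begin{itemize}
\item (Remaining parameters) Theorem~\ref{thm:main} covers $\lambda=1$ and $p>1$, but Theorem~\ref{thm:sharp} does not. What are the smallest dimensions in these cases?
\item (Rank-one matrices) How far can the dimensions $6$ and $12$ in Corollary~\ref{cor:rankone} be lowered?
\item (D-criterion) Inequality~\eqref{eq:three} is a necessary condition, and we have not optimized its constants. Which finite sequences of increments occur for $\phi_{\rm D}$?
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:spiral}}\label{app:spiral}

For (a), put $b_{N+1}:=2b_N$ and $\omega_0:=0$, and define
\[
\omega_{k+1}:=\omega_k+\arccos\big(\theta^{-1}\sqrt{b_k/b_{k+1}}\big)\quad(k\le N),\qquad t_k:=\sqrt{\theta b_k}\,(\cos\omega_k,\sin\omega_k)\quad(k\le N+1).
\]
By compactness, the arguments of $\arccos$ lie in $(0,1)$ for all $z\in\calZ$ once $\theta$ is close to $1$. Then~\eqref{eq:spiral} holds with $K=N$.

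For (b), put $b_{N+1}:=\theta^2b_*$, and take $\theta$ so close to $1$ that $b_N<b_{N+1}$ on $\calZ$. Define the positive numbers
\[
\rho_k:=\sqrt{b_k(\theta-b_k/b_*)}\quad(k\le N+1),\qquad\kappa_k:=\frac{b_k(1-b_{k+1}/b_*)}{\rho_k\rho_{k+1}}\quad(k\le N).
\]
Then
\[
\kappa_k^2=\frac{b_k(b_*-b_{k+1})^2}{b_{k+1}(\theta b_*-b_k)(\theta b_*-b_{k+1})}.
\]
As $\theta\to1$, this converges uniformly on $\calZ$ to $\frac{b_k(b_*-b_{k+1})}{b_{k+1}(b_*-b_k)}<1$ if $k<N$, and to $0$ if $k=N$. For $\theta$ close to $1$ we can thus set $\omega_0:=0$, $\omega_{k+1}:=\omega_k+\arccos\kappa_k$, and
\[
t_k:=\big(b_k/\sqrt{b_*},\ \rho_k\cos\omega_k,\ \rho_k\sin\omega_k\big)\quad(k\le N+1),\qquad t_{N+2}:=(\sqrt{b_*},0,0).
\]
For $k\le N+1$ we have $\|t_k\|^2=\theta b_k$ and $\ipt{t_k}{t_{N+2}}=b_k$. For $k\le N$ we have $\ipt{t_k}{t_{k+1}}=b_kb_{k+1}/b_*+\rho_k\rho_{k+1}\kappa_k=b_k$. So this is an anchored spiral with $K=N+1$. In both parts, all formulas are continuous in $z$. \qed

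\section{Proof of Lemma~\ref{lem:young}}\label{app:young}

The middle expression minus the lower bound equals $(1-2\lambda)+2\lambda\sqrt r-r^\lambda$ if $\lambda\le1/2$, and $(2\lambda-1)r+(2-2\lambda)\sqrt r-r^\lambda$ if $\lambda\ge1/2$. Both are nonnegative by the weighted arithmetic--geometric mean inequality. By the same inequality, the upper bound minus the middle expression is
\[
(1-\lambda)r+\lambda+r^\lambda-2\sqrt r\ \ge\ r^{1-\lambda}+r^\lambda-2\sqrt r\ \ge\ 0. \tag*{$\square$}
\]

\end{document}
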